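# Tight Trade-offs between Regret and Recorded Data for Deterministic Online Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms based on the approximate linear dependence (ALD) condition reach nearly optimal regret in online kernel regression while recording few examples. They are deterministic and never erase an example. We determine how far such algorithms can be improved when the dimension is large and the eigenvalues of the kernel matrix decay polynomially with degree $p\ge1$. For deterministic learners that select $B\ll T$ of the $T$ examples, the minimax regret is $\Theta(T^{\frac1{1+p}}+\min\{T,T^{3/2}B^{-p/2}\})$, and the ALD condition attains it. For deterministic learners that record arbitrary strings with the total length of $B$ examples, it is $\Theta(T^{\frac1{1+p}}+TB^{\frac{1-p}2})$ when $p>2$. Thus ALD is an optimal selection rule, yet recording a short sketch of every example is polynomially better than any selection rule. In both classes, a vanishing fraction of the data suffices for the optimal regret if and only if $p>1+\sqrt2$, and for the small-loss bound if and only if $p>2$.

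## 1 Introduction

Online kernel regression is a game of $T$ rounds. In round $t$ the learner sees an instance $x_t$, predicts $\hat y_t$, and then receives the label $y_t$. It competes with the unit ball $\mathbb H$ of a reproducing kernel Hilbert space (RKHS):
$$
\mathrm{Reg}(f)=\sum_{t=1}^T(\hat y_t-y_t)^2-L(f),\qquad L(f)=\sum_{t=1}^T(f(x_t)-y_t)^2,\qquad f\in\mathbb H .
$$
Kernel online gradient descent has the small-loss regret $O(\sqrt{L(f)+1})$ (Srebro et al., 2010). The regret of second-order methods (Calandriello et al., 2017a) is governed by the eigenvalues $\lambda_i$ of the kernel matrix. When $\lambda_i\le Ti^{-p}$, the optimal rate is $T^{1/(1+p)}$. Both kinds of method store every example.

Approximate methods work with a smaller dictionary. PROS-N-KONS (Calandriello et al., 2017b) pays for this in regret, and PKAWV (Jézéquel et al., 2019) still reads all past examples. Li and Liao (2023b) kept both guarantees with a small buffer chosen by the ALD condition (Engel et al., 2004). Their AOGD-ALD has small-loss regret with $O(T^{2/p})$ stored examples when $p>4$. Their NONS-ALD has regret $O(T^{1/(1+p)}\ln T)$ with $O(T^{\frac{1+5p}{p(1+p)}})$ stored examples. Both algorithms are deterministic, and each example is either stored on arrival or lost.

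That work proves no lower bound, and we know of none that matches these guarantees. This leads to the question: *How much of its input must a deterministic learner record in order to keep the optimal regret?* It has two parts.

1. Can another rule for choosing examples beat the ALD condition?
2. Can a learner gain by recording something other than examples?

### 1.1 Main Results

The first answer is no and the second is yes. We study *selection learners*, which store $B$ examples and keep short notes on the others, and *general learners*, which write anything whose total length is that of $B$ examples. Suppose the best hypothesis has loss at most $L_0$. In high dimension, the minimax regret of each class is
$$
\Theta\Big(\min\{\sqrt{L_0},\,T^{\frac1{1+p}}\}+\sqrt{L_0E}\Big),\qquad
E=\begin{cases}\min\{T,\,T^2B^{-p}\}&\text{selection learners, } p\ge1,\\ TB^{1-p}&\text{general learners, } p>2.\end{cases}
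$$
This holds for $\max\{1,E\}\le L_0\le T$ and for every $B$ up to a constant fraction of $T$. No logarithmic factors are hidden. Table 1 lists the budgets that follow.

| Regret | Learner | Budget $B$ |
|---|---|---|
| $O(T^{\frac1{1+p}}\ln T)$ | NONS-ALD | $O(T^{\frac{1+5p}{p(1+p)}})$ |
| $O(T^{\frac1{1+p}})$ | **best selection learner** | $\Theta(T^{\frac{1+3p}{p(1+p)}})$ |
| $O(T^{\frac1{1+p}})$ | **best general learner** | $\Theta(T^{\frac{2p}{p^2-1}})$ |
| $O(\sqrt{L(f)+1})$ | AOGD-ALD, $p>4$ | $O(T^{\frac2p})$ |
| $O(\sqrt{L(f)+1})$ | **best selection learner** | $\Theta(T^{\frac2p})$ |
| $O(\sqrt{L(f)+1})$ | **best general learner** | $\Theta(T^{\frac1{p-1}})$ |

*Table 1: Budgets of deterministic learners when $\lambda_i\le Ti^{-p}$. An exponent above 1, or an infinite one, is read as 1.*

The lower bounds allow unlimited computation and arbitrary predictions. They concern deterministic learners and count everything ever written, which is the relevant cost for a buffer that only grows. They do not bound the peak space of a learner that keeps overwriting its memory.

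### 1.2 Technical Contributions

Our first contribution is an adversary that hides one informative direction from the learner without violating the eigenvalue decay. We fix the learner's entire behavior first and choose the direction afterwards. The tools are the cut-and-paste argument of communication complexity (Kushilevitz and Nisan, 1997) and concentration on the cube, as in the blowing-up lemma (Ahlswede et al., 1976). Against a selection learner, each decoy instance need only be shown once. Against a learner that spreads its bits over all rounds, each decoy is repeated about $T/B$ times and uses up more of the spectrum. This explains the factor $T/B$ between the two values of $E$.

Our second contribution is a deterministic online code that gains this factor. It runs weighted majority (Littlestone and Warmuth, 1994) over all possible dictionaries and updates the weights from short sketches. The adversary knows the sketching maps and can aim at them. A multiscale argument, in the spirit of uniform recovery in compressed sensing (Cohen et al., 2009), shows that the resulting damage is summable over scales when $p>2$.

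## 2 Preliminary and Problem Setting

To count bits, we take the instances to be $d$-bit strings, $\mathcal X=\{-1,1\}^d$. Labels lie in $[-1,1]$. The kernel $\kappa$ is positive semidefinite with $\kappa(x,x)=1$, and its RKHS is $\mathcal H$. Write $\phi(x)=\kappa(x,\cdot)$, $\phi_t=\phi(x_t)$ and $L^*=\min_{f\in\mathbb H}L(f)$.

Let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of the kernel matrix $\mathbf K_T$. A sequence *has degree $p$* if $\lambda_i\le Ti^{-p}$ for all $i$. We put
$$\Gamma(L_0)=\min\{\sqrt{L_0},\,T^{\frac1{1+p}}\}.$$
Hidden constants depend only on $p$, and $T$ is sufficiently large in terms of $p$.

### 2.1 Learners with a Recording Budget

A deterministic learner knows $\kappa$, $T$ and $p$. Its only memory is a *log* of binary strings, one for each round. The prediction $\hat y_t$ is a function of $(w_1,\dots,w_{t-1},x_t)$, and the new string $w_t$ is a function of $(w_1,\dots,w_{t-1},x_t,y_t)$.

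**Definition 2.1.** Let $B\ge1$ be an integer. A *general learner with budget $B$* satisfies $\sum_t|w_t|\le dB$. A *selection learner with budget $B$* satisfies $|w_t|\le 2d$ in every round, and $|w_t|\le d/(16T)$ in all but at most $B$ rounds.

We require the budget on all sequences. This loses nothing, since a learner that respects it only on sequences of degree $p$ can stop writing when it would be exceeded. An algorithm with rewritable memory is a general learner whose log lists its writes. The strings of a selection learner may depend on the labels and on the coordinates of the instances in any way.

Let $\mathfrak R_{\rm sel}(B,L_0)$ and $\mathfrak R_{\rm gen}(B,L_0)$ denote
$$\sup_\kappa\ \inf_{\text{learner}}\ \sup_{\text{sequence}}\ \max_{f\in\mathbb H}\mathrm{Reg}(f)$$
for the two classes, where the sequences have degree $p$ and $L^*\le L_0$.

### 2.2 Online Newton Step on Surrogate Features

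Both of our learners replace $\phi_t$ by a surrogate $z_t$ with $\|z_t\|\le1$. It is computed before the prediction and can later be recovered from the log. We then run the online Newton step (Hazan et al., 2007; Luo et al., 2016). Starting from $\bar f_1=0$ and $\mathbf A_0=\mu\mathbf I$,
$$
\begin{aligned}
&f_t=\arg\min\{\|f-\bar f_t\|_{\mathbf A_{t-1}}:|\langle f,z_t\rangle|\le1\},\qquad \hat y_t=\langle f_t,z_t\rangle,\qquad g_t=2(\hat y_t-y_t),\\
&\mathbf A_t=\mathbf A_{t-1}+\tfrac18g_t^2z_tz_t^\top,\qquad \bar f_{t+1}=f_t-g_t\mathbf A_t^{-1}z_t .
\end{aligned}\tag{1}
$$

**Lemma 2.2.** Suppose $\sum_t\|\phi_t-z_t\|^2\le E$ and $\mu\ge4$. For all $f\in\mathbb H$, rule (1) satisfies
$$
\mathrm{Reg}(f)\le\mu+\min\Big\{\frac{8L(f)}\mu,\ 4\ln\det\Big(\mathbf I+\frac4\mu\mathbf K_T\Big)\Big\}+2\sqrt{L(f)E}+5E. \tag{2}
$$
On sequences of degree $p\ge1$, a mixture over $\mu$ that keeps $O(\ln T)$ bits of each label satisfies
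$$
\mathrm{Reg}(f)=O\big(\Gamma(L(f)+1)+\sqrt{L(f)E}+E\big). \tag{3}
$$

The first term of (3) is necessary with any budget. The argument is standard, and we include it for completeness.

**Lemma 2.3.** Let $p\ge1$, $d\ge T$ and $1\le L_0\le T$. For the kernel $\kappa(x,x')=\mathbb I\{x=x'\}$, every learner has regret $\Omega(\Gamma(L_0))$ on some sequence of degree $p$ with $L^*\le L_0$.

## 3 Selecting Examples

In this section we show that the ALD condition is an optimal selection rule.

### 3.1 Algorithm

Set $\alpha=T(\mathrm e/B)^p$. Add $x_t$ to the buffer if the squared distance from $\phi_t$ to the span of the buffer exceeds $\alpha$. Let $z_t$ be the projection of $\phi_t$ onto the updated span, and apply Lemma 2.2. With a single $\mu$, this is essentially NONS-ALD with a different threshold.

### 3.2 Regret Bound

Throughout this subsection, $p\ge1$ and $E=\min\{T,T^2B^{-p}\}$.

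**Theorem 3.1.** Let $d\ge T^3$ and $B\le T$. After rounding $z_t$, the algorithm above is a selection learner with budget $B$. It satisfies (3) on every sequence of degree $p$.

**Theorem 3.2.** Let $d\ge32T$, $B\le T/16$ and $E\le L_0\le T$. There is a Gaussian kernel for which every selection learner with budget $B$ has regret $\Omega(\sqrt{L_0E})$ on some sequence of degree $p$ with $L^*\le L_0$.

Together with Lemma 2.3, these theorems determine the trade-off.

**Corollary 3.3.** Let $d\ge T^3$, $B\le T/16$ and $\max\{1,E\}\le L_0\le T$. Then
$$\mathfrak R_{\rm sel}(B,L_0)=\Theta\big(\Gamma(L_0)+\sqrt{L_0E}\big).$$

Take $L_0=T$. Then regret $O(T^{1/(1+p)})$ requires $E=O(T^{\frac{1-p}{1+p}})$, and the small-loss bound requires $E=O(1)$. By (3), both conditions are also sufficient. Storing all examples gives (3) with $E=0$. Solving for $B$ gives the selection rows of Table 1. The exponent $\frac{1+3p}{p(1+p)}$ is below 1 exactly when $p>1+\sqrt2$.

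**Remark 3.4.** Theorem 3.2 covers AOGD-ALD and NONS-ALD in exact arithmetic. In its proof the labels take two values and the kernel depends only on Hamming distance. The state of either algorithm is therefore determined by its buffer, the signs of the labels, and the distances from each instance to the buffer. The signs and distances take $O(B\ln d)$ bits per round, which is below $d/(16T)$ when $d\ge T^3$.

### 3.3 Comparison with Previous Results

The buffer size of AOGD-ALD is optimal among selection learners, up to a constant factor. That of NONS-ALD can be reduced polynomially. Its published regret bound contains a term $T^2\sqrt\alpha/\mu$, which forces $\alpha=T^{-4p/(1+p)}$. Bound (2) has no such term and allows $\alpha=\Theta(T^{-2p/(1+p)})$.

In Gram–Schmidt coordinates of the buffer, rule (1) costs $O(dB+B^2)$ real operations per round and as much space. If we omit $dB$, as Li and Liao (2023b) do, regret $O(T^{1/(1+p)})$ costs $o(T)$ for all $p>(5+\sqrt{33})/2\approx5.37$. Their analysis gives this for $p\ge10$.

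Earlier lower bounds for budgeted kernel learning use orthogonal instances and other losses, and they restrict the hypothesis to the span of the buffer (Dekel et al., 2008; Li and Liao, 2024). Cesa-Bianchi et al. (2015) bound the number of kernel evaluations in batch learning. Cohen et al. (2016) show that irrevocable row selection costs a logarithmic factor in spectral approximation. None of these results gives the dependence of the regret on $p$.

## 4 Recording Arbitrary Bits

We now remove all restrictions on what the learner writes.

### 4.1 Lower Bound

**Theorem 4.1.** Let $\bar B=\lceil\max\{B,T/d\}\rceil\le2^{-16}T$.

(i) Let $p\ge1$ and $T\bar B^{1-p}\le L_0\le T$. There is a Gaussian kernel for which every general learner with budget $B$ has regret $\Omega(\sqrt{L_0T\bar B^{1-p}})$ on some sequence of degree $p$ with $L^*\le L_0$.

(ii) Let $r\in(0,1)$. There is a Gaussian kernel for which every such learner has regret at least $Tr^{2^{16}\bar B}/900$ on some sequence with $\lambda_i\le Tr^{i-1}$ for all $i$.

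This theorem does not need a large dimension. Fix $C$ and $p\le1+\sqrt2$. Part (i) with $L_0=T$ shows that regret $CT^{1/(1+p)}$ forces $\bar B=\Omega(T)$. Once $d$ exceeds a constant depending on $C$ and $p$, the learner must therefore write a constant fraction of the $dT$ input bits.

Part (ii) concerns exponential decay. For fixed $r$ and $d\ge T$, even regret $O(\sqrt T)$ requires writing $\Omega(d\ln T)$ bits. This matches the $O(\ln T)$ buffers of AOGD-ALD and NONS-ALD.

### 4.2 Algorithm

We construct an encoder that produces the surrogates $z_t$. Fix an integer $N\in[1,T]$. A *dictionary* is a tuple in $\mathcal X^{2N}$, and we use the same letter $V$ for the span of its features. Each of the $2^{2dN}$ dictionaries starts with weight 1. Let $\pi_t$ be the normalized weights before round $t$.

Each round is encoded at some level $\ell\ge0$, with sketch dimension and accuracy
$$
m(\ell)=4^\ell\lceil dN/T\rceil,\qquad \epsilon(\ell)=2^\ell N^{\frac{1-p}2}.
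$$
The last level is the first one with $\epsilon(\ell)\ge1$. The encoder also uses linear maps $G_{t,\ell,k}:\mathcal H\to\mathbb R^{m(\ell)}$, for $k=1,\dots,2dT$, fixed before the game.

**Algorithm 1: Weighted majority with sketches, round $t$**

1. Find the least $\ell$ such that $\pi_t\{V:\mathrm{dist}(\phi_t,V)\le\epsilon(\ell)\}\ge\mathrm e^{-m(\ell)}$. Write $\ell$. Put $m=m(\ell)$ and $\epsilon=\epsilon(\ell)$.
2. Write the name of a dictionary $V$ with $\mathrm{dist}(\phi_t,V)\le\epsilon$, using Lemma F.1. Write a point $z_t$ of an $\epsilon$-net of the unit ball of $V$ such that $\|\phi_t-z_t\|\le2\epsilon$. If $\ell=0$, end the round.
3. Write the least $k$ such that $G=G_{t,\ell,k}$ satisfies
$$
\|G(\phi_t-z_t)\|\le4\epsilon,\qquad \pi_t\{V:\mathrm{dist}(G\phi_t,GV)\le\epsilon/4\}\le8\mathrm e^{-m/32}. \tag{4}
$$
4. From an $(\epsilon/16)$-net of the ball with center $Gz_t$ and radius $4\epsilon$, write a point $q_t$ such that $\|q_t-G\phi_t\|\le\epsilon/16$.
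5. Multiply by $\mathrm e^{-m/32}$ the weight of every $V$ with $\mathrm{dist}(q_t,GV)>\epsilon/8$.

All nets are fixed in advance, so the log determines $z_t$ and $\pi_{t+1}$. An example that the current weights explain badly gets a long sketch, and that sketch penalizes almost all of the weight.

### 4.3 Theoretical Analysis

**Theorem 4.2.** Let $p>2$ and $d\ge T\ln^2T$. For every kernel and every $N$, there are maps $G_{t,\ell,k}$ such that, on every sequence of degree $p$, Algorithm 1 writes $O(dN)$ bits and
$$\sum_{t=1}^T\|\phi_t-z_t\|^2=O(TN^{1-p}).$$

This is the order of error that the decay condition guarantees for the best rank-$N$ approximation in hindsight.

To get a learner with budget $B$, take $N=\lfloor B/C\rfloor$ for a large constant $C$ and apply Lemma 2.2. The labels add $O(T\ln T)=O(d)$ bits, and (3) holds with $E=TB^{1-p}$. If $B<C$, predicting zero already gives this bound. Lemma 2.3 and Theorem 4.1 supply the matching lower bound.

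**Corollary 4.3.** Let $p>2$, $d\ge T\ln^2T$, $B\le2^{-16}T$ and $E=TB^{1-p}$. For $\max\{1,E\}\le L_0\le T$,
$$\mathfrak R_{\rm gen}(B,L_0)=\Theta\big(\Gamma(L_0)+\sqrt{L_0E}\big).$$

For $p>2$, the general rows of Table 1 follow as in Section 3.2. For $p\le2$, Theorem 4.1 shows that both guarantees need $B=\Omega(T)$, and storing everything attains them.

### 4.4 Comparison with More Results

The exponent $2p/(p^2-1)$ and the threshold $1+\sqrt2$ also appear in the upper bound of Jézéquel et al. (2019) on the dictionary size of PKAWV. They obtain the smaller exponent $2/(1+p)$ when the instances are known in advance, and they ask whether the gap is real. PKAWV is randomized and reads past examples, so our results do not settle that question. They show that the larger exponent is exact for deterministic learners that pay for what they record.

Jayaram et al. (2024) study the number of writes as a resource in streaming algorithms, for frequency moments and heavy hitters. Quan and Lin (2022) give memory lower bounds for one-pass nonparametric estimation from independent samples. Neither work concerns adversarial regret.

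## 5 Conclusion

We have determined, up to constant factors, how much a deterministic learner must record in high dimension to keep either regret guarantee of Li and Liao (2023b). The ALD condition is an optimal way to select examples. Sketches improve on it polynomially, but they do not move the critical degrees $1+\sqrt2$ and $2$.

Algorithm 1 takes exponential time, and its maps are only shown to exist. An efficient version remains open. So does the full trade-off for general learners when $1<p\le2$.

## A Proof of Lemma 2.2

Let $\hat L=\sum_t(\hat y_t-y_t)^2$, $\tilde L=\sum_t(\langle f,z_t\rangle-y_t)^2$ and $\delta_t=\langle f_t-f,z_t\rangle$. Since $|g_t|\le4$,
$$\hat L-\tilde L=\sum_t(g_t\delta_t-\delta_t^2)\le\sum_t\big(g_t\delta_t-g_t^2\delta_t^2/16\big).$$
Expanding the update gives
$$
\|\bar f_{t+1}-f\|^2_{\mathbf A_t}=\|f_t-f\|^2_{\mathbf A_{t-1}}+\tfrac18g_t^2\delta_t^2-2g_t\delta_t+g_t^2z_t^\top\mathbf A_t^{-1}z_t .
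$$
The comparator $f$ is feasible in every projection, so $\|f_t-f\|_{\mathbf A_{t-1}}\le\|\bar f_t-f\|_{\mathbf A_{t-1}}$. Also $\frac18g_t^2z_t^\top\mathbf A_t^{-1}z_t\le\ln(\det\mathbf A_t/\det\mathbf A_{t-1})$ (Hazan et al., 2007). Summing over $t$ yields
$$\hat L-\tilde L\le\mu/2+4\ln\det(\mathbf A_T/\mu).$$
By the triangle inequality, $\tilde L\le(\sqrt{L(f)}+\sqrt E)^2$. We bound the determinant in two ways.

First, $\ln\det(\mathbf A_T/\mu)\le\sum_tg_t^2/(8\mu)=\hat L/(2\mu)$. As $\mu\ge4$, this implies $\hat L\le2\tilde L+\mu$. Hence
$$\hat L-\tilde L\le\mu/2+2+4\tilde L/\mu\le\mu+8L(f)/\mu+2E.$$

Second, with $e_t=z_t-\phi_t$,
$$\mathbf A_T/\mu\preceq\mathbf I+\frac4\mu\sum_t\phi_t\phi_t^\top+\frac4\mu\sum_te_te_t^\top .$$
For $\mathbf M,\mathbf M'\succeq0$, concavity gives $\ln\det(\mathbf I+\mathbf M+\mathbf M')\le\ln\det(\mathbf I+\mathbf M)+\mathrm{tr}\,\mathbf M'$. Hence
$$\hat L-\tilde L\le\mu/2+4\ln\det(\mathbf I+4\mathbf K_T/\mu)+4E.$$
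Adding $\tilde L-L(f)\le2\sqrt{L(f)E}+E$ proves (2).

For $p>1$,
$$\ln\det(\mathbf I+4\mathbf K_T/\mu)\le\int_0^\infty\ln\Big(1+\frac{4T}{\mu x^p}\Big)\,dx=O\big((T/\mu)^{1/p}\big).$$
So (2) gives (3) when $\mu\ge4$ is of order $\Gamma(L(f)+1)$. For $p=1$ the first branch of the minimum suffices, because $L(f)\le4T$.

To avoid knowing $L(f)$, mix the predictions for $\mu=2^j$, $j\ge2$, by exponential weights with prior $2^{1-j}$. The square loss is $\frac18$-exp-concave on $[-1,1]$, so mixing adds at most $8\ln\mu$ (Cesa-Bianchi and Lugosi, 2006). Finally, round each label to within $1/T$. This changes each loss by at most $4/T$, which does not affect (3). ∎

## B Proof of Lemma 2.3

Let $k=\lfloor\min\{\sqrt{L_0},T^{1/(1+p)}/2\}\rfloor$. Present $k$ distinct instances $k$ times each, with independent uniform signs as labels. Fill the remaining rounds with one further instance labeled 0.

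The nonzero eigenvalues are $T-k^2$ and $k$ copies of $k$. Since $k(k+1)^p\le T$, the sequence has degree $p$. Also $L^*\le L(0)=k^2\le L_0$.

The learner's expected loss is at least $k^2$. Let $S_j$ be the sum of the labels of instance $j$. The second and fourth moments give $\mathbb E|S_j|\ge\sqrt{k/3}$. Let $f$ equal $\mathrm{sign}(S_j)/(2\sqrt k)$ on instance $j$ and zero elsewhere. Then $f\in\mathbb H$ and
$$k^2-L(f)\ge\sum_j\big(|S_j|/\sqrt k-1/4\big).$$
The expected regret is thus at least $0.3k$, and some choice of signs attains this. ∎

## C Proof of Theorem 3.1

We bound the buffer by the determinant argument of Sun et al. (2012) and Li and Liao (2023a). Suppose the final buffer $S$ has $m\ge1$ elements. Its Gram determinant is the product of the squared distances at insertion. By eigenvalue interlacing,
$$\alpha^m<\det\mathbf K_S\le\prod_{i\le m}\lambda_i\le T^m(m!)^{-p}\le\big(T(\mathrm e/m)^p\big)^m.$$
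Hence $m<B$. The squared projection errors sum to at most $T\min\{1,\alpha\}\le\mathrm e^pE$.

Round $z_t$ to a $(1/T)$-net of the unit ball of the current span. Such a net has at most $(1+2T)^B$ points. The rounded surrogate, the rounded label and an insertion flag take $O(T\ln T)\le d/(16T)$ bits. An insertion takes $d$ more bits.

The total squared error is now at most $2\mathrm e^pE+2/T$. Lemma 2.2 gives the claim, since the term $2/T$ contributes $O(1)$ to (3). ∎

## D Proof of Theorem 3.2

### D.1 Technical Lemmas

Both lower bounds use the following setup. Let $h(x,x')=\|x-x'\|^2/(4d)$ be the fraction of coordinates in which $x$ and $x'$ differ. We use the Gaussian kernel $\kappa(x,x')=\mathrm e^{-\rho h(x,x')}$ with $0<\rho\le1/2$. Any two features are then within distance $\sqrt{2\rho}$.

Let $s=\sqrt{L_0/T}$. The label is always $y_t=s\sigma_t$, where $\sigma_t=-1$ if $\hat y_t>0$ and $\sigma_t=1$ otherwise. The learner thus loses at least $s^2$ per round, and $L^*\le L(0)=L_0$. We call $(\sigma_t,w_t)$ the *response* to $x_t$. It depends only on $x_t$ and the log so far.

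**Lemma D.1.** If all but at most $k$ rounds use one of $j\ge1$ fixed instances, then $\sum_{i>j}\lambda_i\le2\rho k$.

*Proof.* The sum is at most the total squared distance of the $\phi_t$ from any subspace of dimension at most $j$. Use the span of the $j$ fixed features. ∎

**Lemma D.2.** Let $L_0\ge T\rho$. Suppose there are $u,v\in\mathcal X$ such that
$$\sigma_t\big(h(x_t,v)-h(x_t,u)\big)\ge1/4 \tag{5}$$
in at least $15T/16$ rounds. Then $\max_{f\in\mathbb H}\mathrm{Reg}(f)\ge\sqrt{L_0T\rho}/600$.

*Proof.* Let $f=(\phi(u)-\phi(v))/\sqrt{2\rho}\in\mathbb H$ and $a=\sqrt{\rho/2}\le s$. By the mean value theorem,
$$f(x)=a\,\xi_x\big(h(x,v)-h(x,u)\big)\quad\text{for some }\xi_x\in[1/2,1].$$
So $|f|\le a$ and $\sum_t\sigma_tf(x_t)\ge aT\big(\frac{15}{16}\cdot\frac18-\frac1{16}\big)\ge aT/20$. Therefore
$$
\mathrm{Reg}(f/20)\ge\frac{2s}{20}\sum_t\sigma_tf(x_t)-\frac{Ta^2}{400}\ge\frac{saT}{400}\ge\frac{\sqrt{L_0T\rho}}{600}.\qquad∎
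$$

### D.2 The Adversary

Set $\rho=\frac12\,3^{-p}\min\{1,TB^{-p}\}$, so that $T\rho=\frac12\,3^{-p}E\le L_0$.

For each $u\in\mathcal X$ we define a run. Call a round *long* if, given the current log, some instance has a response with $|w_t|>d/(16T)$. In a long round, present the lexicographically first such instance. In every other round, present $u$. Each run has at most $B$ long rounds.

The earlier responses determine whether a round is long, and if so they determine its instance and response. Any other round has at most $2^{d/(16T)+2}$ possible responses. The runs therefore produce at most $2^{d/16+2T}\le2^{d/8}$ response sequences, and one of them is shared by at least $2^{7d/8}$ choices of $u$.

By Hoeffding's inequality, an $h$-ball of radius $1/4$ has at most $2^d\mathrm e^{-d/8}<2^{7d/8}$ points. So there are $u,v$ with $h(u,v)>1/4$ whose runs have the same responses $(\sigma_t,w_t)_{t\le T}$.

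Build the final sequence as follows. Keep the long rounds. In the others, present $u$ if $\sigma_t=1$ and $v$ if $\sigma_t=-1$. By induction on $t$, the responses are unchanged. Thus (5) holds outside at most $B\le T/16$ rounds, and Lemma D.2 gives regret $\Omega(\sqrt{L_0E})$.

It remains to check the decay. We have $\lambda_1\le T$, and $\lambda_i=0$ for $i>B+2$. Lemma D.1 with $j=1$ gives $\lambda_2\le2\rho T\le T2^{-p}$. With $j=2$ it gives, for $3\le i\le B+2\le3B$,
$$\lambda_i\le\frac{2\rho B}{i-2}\le\frac{6\rho B}i\le\frac{T(3B)^{1-p}}i\le Ti^{-p}.\qquad∎$$

## E Proof of Theorem 4.1

Use the setup of Section D.1. Let $n=2^{16}\bar B\le T$. For (i) take $\rho=\frac14(2n)^{1-p}$. For (ii) take $\rho=\frac12r^{2n}$ and $L_0=T$. In both cases $L_0\ge T\rho$. Split the rounds into $n$ consecutive blocks, each of length at most $2T/n$. Let $\nu$ be the uniform distribution on $\mathcal X$.

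**Fixing the responses.** We treat the blocks in order. Suppose the log before block $I$ is fixed. Presenting one instance $x$ throughout $I$ produces a response sequence $(\sigma_t,w_t)_{t\in I}$.

Give each conceivable response sequence the mass $\prod_{t\in I}4^{-|w_t|-1}$. These masses sum to 1. So there is a sequence for which the set $C_I$ of instances producing it satisfies
$$\nu(C_I)\ge\prod_{t\in I}4^{-|w_t|-1}.$$
Fix that sequence and move to the next block.

The resulting log occurs in an actual run, so $\sum_t|w_t|\le dB$. Hence
$$\sum_I\ln\frac1{\nu(C_I)}\le(dB+T)\ln4\le3d\bar B .$$

**Choosing the direction.** Draw $u\sim\nu$. The distance $h(u,C_I)$ changes by at most $1/d$ when one coordinate is flipped, and it vanishes on $C_I$. The bounded differences inequality (McDiarmid, 1989) therefore gives
$$\nu(C_I)\le\exp\big(-2d\,(\mathbb E\,h(u,C_I))^2\big).$$
By symmetry and the Cauchy–Schwarz inequality,
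$$\mathbb E\sum_I\big(h(u,C_I)+h(-u,C_I)\big)\le\sqrt{6n\bar B}=\frac{\sqrt6\,n}{256}.$$
Fix a $u$ for which the sum is at most this value. Call a block *bad* if its summand exceeds $3/8$. There are at most $n/32$ bad blocks, and they contain at most $T/16$ rounds.

**The final sequence.** Let $x_I^+$ and $x_I^-$ be points of $C_I$ nearest to $u$ and to $v=-u$. In round $t\in I$, present $x_I^+$ if $\sigma_t=1$ and $x_I^-$ otherwise. Both points give the fixed response to each prefix of the fixed log within $I$. By induction, the responses are unchanged.

We have $h(x,u)+h(x,v)=1$ for all $x$, so (5) holds outside the bad blocks. Lemma D.2 now gives both regret bounds.

There are at most $2n$ distinct instances, so $\lambda_i=0$ for $i>2n$. Also $\lambda_1\le T$. For $2\le i\le2n$, Lemma D.1 gives $\lambda_i\le2\rho T/(i-1)$. In case (i) this is at most $T(2n)^{1-p}/i\le Ti^{-p}$. In case (ii) it is at most $Tr^{2n}\le Tr^{i-1}$. ∎

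## F Proof of Theorem 4.2

Write $\ell_t$, $m_t$, $\epsilon_t$ and $G_t$ for the choices in round $t$. Let $E=TN^{1-p}$ and $\beta=m(0)N^{p-1}$. Then
$$m_t=\beta\epsilon_t^2,\qquad dN\le\beta E=Tm(0)\le2dN. \tag{6}$$
Since $d\ge T\ln^2T$ and $T$ is large, $m(0)$ exceeds any fixed multiple of $N\ln T+\ln(2dT)$.

### F.1 Technical Lemmas

We use two published results.

- **Gaussian matrices** (Davidson and Szarek, 2001, Theorem II.13). Let $G$ be an $m\times n$ matrix with independent $\mathcal N(0,1/m)$ entries, and let $\tau\ge0$. Its largest singular value exceeds $1+\sqrt{n/m}+\tau$ with probability at most $\mathrm e^{-m\tau^2/2}$. If $n\le m$, its smallest singular value is below $1-\sqrt{n/m}-\tau$ with at most the same probability.
- **Column selection** (Guruswami and Sinop, 2012). For $k\le k'$, every matrix has a set of at most $k'$ columns whose span leaves squared Frobenius error at most $\frac{k'+1}{k'+1-k}$ times that of the best rank-$k$ approximation.

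**Lemma F.1.** There is a list of $\lceil d\mathrm e^{m_t}\rceil$ dictionaries, determined by $\pi_t$ and $\ell_t$, that contains a valid choice for step 2. If dictionaries are named by their positions in this list, round $t$ writes $O(m_t)$ bits.

*Proof.* Consider any $x\in\mathcal X$ for which the dictionaries within $\epsilon_t$ of $\phi(x)$ have mass at least $\mathrm e^{-m_t}$. A list drawn independently from $\pi_t$ misses all of them with probability at most $\mathrm e^{-d}$. Since $2^d\mathrm e^{-d}<1$, some list works for all such $x$. Take the lexicographically first.

The level, the name and $k$ take $O(m_t)$ bits. By the volume bound, the two nets can be chosen with at most $(1+2/\epsilon_t)^{2N}$ and $129^{m_t}$ points. Their elements also take $O(m_t)$ bits. ∎

For a subspace $V$, we measure how much the maps of round $t$ can stretch it by
$$\zeta_t(V)=\max_{\ell,k}\sqrt{m(\ell)}\,\big(\|G_{t,\ell,k}|_V\|-2\big)_+ .$$

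**Lemma F.2.** The maps can be chosen so that both of the following hold.

(a) On every sequence of instances, step 3 always finds a map.

(b) For every $n\ge1$ and every $V$ spanned by the features of $n$ instances, $\sum_t\zeta_t(V)^2\le26dn$.

*Proof.* The space $\mathcal H$ is finite-dimensional. Draw all maps independently, with $\mathcal N(0,1/m(\ell))$ entries in an orthonormal basis.

(a) Fix a sequence and a round $t$, and condition on the maps of earlier rounds. Suppose the encoder reaches step 3 of round $t$. Then $\pi_t$, $\ell\ge1$ and $z_t$ are fixed. By the minimality of $\ell$, the dictionaries within $\epsilon/2$ of $\phi_t$ have mass less than $\mathrm e^{-m/4}$.

For any other $V$, the space $V+\mathbb R\phi_t$ has dimension at most $2N+1\le m/16$. Except with probability $\mathrm e^{-m/32}$, a random $G$ shrinks no vector of this space by more than a factor of 2. In that case $\mathrm{dist}(G\phi_t,GV)>\epsilon/4$. So the mass in (4) has expectation at most $2\mathrm e^{-m/32}$. Also $\mathbb E\|G(\phi_t-z_t)\|^2\le4\epsilon^2$.

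By Markov's inequality, each condition in (4) fails with probability at most $1/4$. All $2dT$ maps therefore fail with probability at most $2^{-2dT}$. A union bound over the $2^{dT}$ sequences and $T$ rounds shows that (a) fails with probability less than $1/4$.

(b) Fix $V$ and put $\xi_t=(\zeta_t(V)-\sqrt n)_+$. For $\tau\ge0$,
$$\mathbb P[\xi_t>\tau]\le2dT\sum_\ell\mathrm e^{-(\sqrt{m(\ell)}+\tau)^2/2}\le\mathrm e^{-\tau^2/2}.$$
Hence $\mathbb E\,\mathrm e^{\xi_t^2/4}\le2$. The $\xi_t$ are independent and $T\le d$, so
$$\mathbb P\Big[\sum_t\xi_t^2>12dn\Big]\le2^T\mathrm e^{-3dn}\le\mathrm e^{-2dn}.$$
There are at most $2^{dn}$ such subspaces for each $n$, and $\sum_{n\ge1}2^{dn}\mathrm e^{-2dn}<1/4$. Outside these events, $\sum_t\zeta_t(V)^2\le2Tn+24dn\le26dn$.

Thus (a) and (b) hold together with positive probability. ∎

From now on, fix such maps and a sequence of degree $p>2$.

**Lemma F.3.** There are subspaces $V_0\subseteq\dots\subseteq V_J$ such that $V_0$ is the span of a dictionary, $V_J$ contains every $\phi_t$, each $V_j$ is spanned by at most $2^{j+2}N$ features, and
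$$\sum_t\mathrm{dist}(\phi_t,V_j)^2\le2E\cdot2^{j(1-p)}.$$

*Proof.* Let $J\ge0$ be least with $2^{J+1}N\ge T$, and let $V_J$ be the span of all $\phi_t$. For each $j<J$, apply column selection to $(\phi_1,\dots,\phi_T)$ with $k=2^jN$ and $k'=2k$. Let $V_j$ be the span of the columns chosen at scales $0,\dots,j$. The error is at most $2\sum_{i>k}Ti^{-p}\le2Tk^{1-p}$. ∎

### F.2 Analyzing the Weights

Consider a round with $\ell_t\ge1$. A dictionary that escapes the penalty satisfies $\mathrm{dist}(G_t\phi_t,G_tV)\le3\epsilon_t/16$. By (4), the total weight is multiplied by at most $9\mathrm e^{-m_t/32}\le\mathrm e^{-m_t/64}$.

Let $\mathcal P$ be the set of rounds in which $V_0$ is penalized. Its final weight is at most the final total weight, so
$$\exp\Big(-\frac1{32}\sum_{t\in\mathcal P}m_t\Big)\le2^{2dN}\exp\Big(-\frac1{64}\sum_{t:\,\ell_t\ge1}m_t\Big).$$
The rounds at level 0 contribute at most $Tm(0)\le2dN$ to $\sum_tm_t$. Therefore
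$$\sum_tm_t\le130\,dN+2\sum_{t\in\mathcal P}m_t. \tag{7}$$

### F.3 Analyzing the Penalties of $V_0$

Let $P_j$ be the orthogonal projection onto $V_j$, and let $D_{j,t}=(P_j-P_{j-1})\phi_t\in V_j$. Define
$$a_t=\sum_{j=1}^J\|D_{j,t}\|,\qquad b_t=\sum_{j=1}^J\zeta_t(V_j)\,\|D_{j,t}\| .$$
For $t\in\mathcal P$, steps 4 and 5 give
$$\frac{\epsilon_t}{16}<\|G_t(\phi_t-P_0\phi_t)\|\le\sum_{j=1}^J\|G_tD_{j,t}\|\le2a_t+\frac{b_t}{\sqrt{m_t}}.$$
One of the last two terms exceeds $\epsilon_t/32$. Since $m_t=\beta\epsilon_t^2$, it follows that
$$m_t\le64^2\beta a_t^2+32\sqrt\beta\,b_t .$$

By Lemma F.3, $\sum_t\|D_{j,t}\|^2\le2E\cdot2^{(j-1)(1-p)}$. Minkowski's inequality then gives $\sum_ta_t^2=O(E)$. By the Cauchy–Schwarz inequality and Lemma F.2(b),
$$
\sum_tb_t\le\sum_{j\ge1}\sqrt{26d\,2^{j+2}N}\,\sqrt{2E\,2^{(j-1)(1-p)}}=O(\sqrt{dNE})\sum_{j\ge1}2^{j(2-p)/2}=O(\sqrt{dNE}),
$$
where the series converges because $p>2$. Using (6),
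$$\sum_{t\in\mathcal P}m_t=O\big(\beta E+\sqrt{dN\beta E}\big)=O(dN).$$

By (7), $\sum_tm_t=O(dN)$. Lemma F.1 then bounds the number of bits by $O(dN)$. Finally, (6) gives
$$\sum_t\|\phi_t-z_t\|^2\le4\sum_t\epsilon_t^2=\frac4\beta\sum_tm_t=O(E).\qquad∎$$
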